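\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\title{Scheduling Divisible Coflows Optimally for Deadlines and Convex Costs with a Constant Factor More Cores in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
A coflow is a group of flows that finishes only when its last flow does. In an identical parallel network, $m$ equal cores connect the same servers, and each flow of a divisible coflow must stay on one core. Known algorithms for this model lose a constant factor in the total weighted completion time. This paper shows that a constant factor more cores, of the same speed, removes the loss entirely. We consider offline preemptive scheduling with integer sizes, release times and deadlines. The benchmark is a fluid schedule, which may move flows freely among $m$ cores as long as no flow exceeds the rate of one link. Any deadlines met by a fluid schedule can be met on $76m$ cores with every flow on a single core, and $3m-2$ cores can be necessary. On $608m$ cores we match or beat the optimal $m$-core fluid cost for every sum of non-decreasing convex functions of the coflow completion times. This includes total weighted completion time and total weighted flow time. Both algorithms run in polynomial time. If each flow may be late by its own transmission time, then $\Theta(m\log m)$ cores are sufficient, and in the worst case necessary, to keep up with one switch that is $m$ times faster. For indivisible coflows, no constant factor more cores lets a polynomial-time algorithm match the optimum unless $P=NP$.
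\end{abstract}

\section{Introduction}\label{sec:intro}
A stage of a data-parallel job usually cannot start until a whole group of transfers has arrived. The coflow abstraction~\cite{CS12} treats such a group as one scheduling unit. Large data centers carry these transfers over several network cores that work side by side~\cite{HXN20}. Chen~\cite{Chen22} studied the case of $m$ identical cores. In the divisible model of that paper, the flows of a coflow may use different cores, but all the data of one flow must use the same core. That paper approximates the total weighted completion time within a factor of $6-\frac{2}{m}$, or $5-\frac{2}{m}$ when all release times are zero.

A guarantee of this kind says little about how long a coflow waits. It allows a short coflow that is released at a late time $r$ to be held for several times $r$. It also says nothing about deadlines, or about the cost of keeping each flow on one core.

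A parallel network is enlarged by adding cores, so it is natural to measure these losses in cores. How many cores does an efficient algorithm that never moves a flow need in order to do as well as the best schedule on $m$ cores, even one that moves flows freely? We show that $O(m)$ cores are enough, however many ports, flows and time scales the instance has.

Additional cores are a weaker resource than faster links. A faster link gives every flow spare time, and an additional core does not. A long flow with little spare time needs one core that is almost always free at both of its ends. Meanwhile, any number of short flows may come and go at those two ports, and their choice of core is restricted by their own other ends.

\subsection{Related Work}
On one switch, the total weighted completion time can be approximated within $4$, or within $5$ with release times~\cite{SG18,AKPY20}. Rohwedder and Schnaars~\cite{RS25} lowered these ratios to $3.415$ and $4.36$, and further improvements appear in~\cite{CFK26}. No constant ratio below $2$ is possible unless $P=NP$~\cite{SS13}. For several cores, the work following~\cite{Chen22} includes approximation algorithms for heterogeneous cores~\cite{Chen26} and for optical circuit switches~\cite{WSTT26}. Dinitz and Moseley~\cite{DM20} and Jahanjou \textit{et al.}~\cite{JRS20} studied the response times of individual flows in a single network whose speeds or port capacities are increased.

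Two special cases of our question are classical. In the first, all flows share one port and are otherwise independent. The cores are then identical machines, for which augmentation by extra machines was studied by Phillips \textit{et al.}~\cite{PSTW02}. Kalyanasundaram and Pruhs~\cite{KP01} proved that $6m-5$ machines without migration meet any deadlines that $m$ machines meet with migration. Chen, Megow and Schewior~\cite{CMS16} showed that no function of $m$ suffices for an online algorithm. In a network, the one-port theorem gives each flow two unrelated machines and timetables, one at each end, so it does not yield a schedule.

In the second special case, all flows have the same release time and the same deadline. This is the weighted edge coloring problem that arises in multirate Clos networks~\cite{CR91}. Feige and Singh~\cite{FS08} showed that $\lceil 2.25m\rceil$ cores suffice. See Gajjala and Khan~\cite{GK26} for recent asymptotic results, and Ferreira \textit{et al.}~\cite{FASDS25} for the version with faster links. We know of no earlier $O(m)$ bound that allows both arbitrary ports and arbitrary time windows.

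Several of our tools come from machine minimization. The density of Section~\ref{sec:prelim} is the one used by Chen, Megow and Schewior~\cite{CMS18}. Lemmas~\ref{lem:inflate} and~\ref{lem:scale} are versions of the laxity-reduction lemmas of Im \textit{et al.}~\cite{IMPS17} and of~\cite{CMS16}, and we prove them in the form needed here. Section~\ref{sec:cost} uses an interval-indexed linear program~\cite{HSSW97} and filtering~\cite{LV92}. The main new step is Lemma~\ref{lem:block}, which shows that each port rules out only $O(m)$ cores for a flow with little spare time, wherever the earlier flows were placed.

\subsection{Our Contributions}
All results concern offline preemptive scheduling with integer sizes, release times and deadlines. Our schedules keep each flow on one core. The benchmark is a \emph{fluid schedule} on $m$ cores, in which each port carries total rate at most $m$ and each flow has rate at most $1$. For divisible coflows we prove the following.
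\begin{itemize}
\item Any deadlines met by a fluid schedule on $m$ cores can be met on $76m$ cores (Theorem~\ref{thm:main}). This gives a $76$-approximation for the number of cores needed to meet given deadlines.
\item On $608m$ cores, we obtain a cost no larger than the optimal fluid cost on $m$ cores, for every sum of non-decreasing convex functions of the coflow completion times (Theorem~\ref{thm:convex}). For arbitrary non-negative non-decreasing functions, $O(m/\epsilon)$ cores give the ratio $1+\epsilon$ (Theorem~\ref{thm:general}).
\item For every integer $s\geq 1$, using $76sm$ cores divides the waiting time allowed to every flow by $s$. In the worst case at least $\max\{sm,3m-2\}$ cores are needed for this (Theorem~\ref{thm:wait}).
\item Suppose the benchmark may send a flow at rate $q$, where $2\leq q\leq m$, and our schedule may finish each flow later by its own size. Then the worst-case number of cores is $\Theta(m\log q)$ (Theorem~\ref{thm:stripe}).
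\end{itemize}
All the algorithms are deterministic and run in polynomial time. The second result has no analogue for indivisible coflows unless $P=NP$ (Theorem~\ref{thm:indiv}). We have not optimized the constants, and we do not improve the approximation ratio on exactly $m$ cores.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and proves three basic lemmas. Section~\ref{sec:deadline} treats deadlines, and Section~\ref{sec:cost} treats cost objectives. Section~\ref{sec:results} compares the results with earlier ones and proves the remaining upper and lower bounds. Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Preliminaries}\label{sec:prelim}
Each core is a non-blocking switch with links of rate $1$ that joins the input ports $\mathcal{I}$ to the output ports $\mathcal{J}$. Let $\K$ be the set of coflows. Coflow $k$ has an integer release time $r_k\geq 0$ and a nonempty set of flows, and we write $f\in k$ for these flows. A flow $f\in k$ has an input port $i(f)$, an output port $j(f)$, an integer size $d_f\geq 1$ and the release time $r_f=r_k$. Let $\F$ be the set of all $n$ flows, and let $\F_u$ be the set of flows that use port $u\in\mathcal{I}\cup\mathcal{J}$. Two distinct flows are \emph{neighbors} if they share a port. Numbers are given in binary.

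An \emph{interval} is a bounded set of the form $[a,b)$. A \emph{time set} $T$ is a finite union of intervals, and $|T|$ is its total length. It is \emph{integral} if all its endpoints are integers. We write $x^+=\max\{x,0\}$.

A \emph{schedule} gives each flow $f$ one core $h(f)$ and an integral time set $S_f\subseteq[r_f,\infty)$ with $|S_f|=d_f$. Neighbors on the same core must have disjoint time sets. The completion time $C_k$ of coflow $k$ is the time at which its last flow ends. This is the divisible model of~\cite{Chen22}. In the indivisible model, all flows of a coflow must also receive the same core.

A \emph{fluid schedule} on $m$ cores gives each flow a measurable rate $x_f(t)\in[0,1]$ that vanishes before $r_f$ and after some finite time. It must satisfy $\int x_f(t)\,dt=d_f$, and $\sum_{f\in\F_u}x_f(t)\leq m$ for all $u$ and $t$. Every schedule on $m$ cores gives a fluid schedule on $m$ cores. This remains true if flows may change cores, share links or be preempted at fractional times.

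We describe deadlines by a \emph{slack vector} $\ell\in\mathbb{Z}_{\geq0}^{\F}$. The \emph{window} of $f$ is $W_f=[r_f,r_f+d_f+\ell_f)$. A schedule or fluid schedule \emph{meets} $\ell$ if it sends every flow inside its window. A deadline $D_k$ for coflow $k$ corresponds to $\ell_f=D_k-r_k-d_f$ for all $f\in k$. For a time set $T$, define
\[
c_f(T)=\left(d_f-|W_f\setminus T|\right)^+=\left(|W_f\cap T|-\ell_f\right)^+ .
\]
The \emph{density} of $\ell$ is
\[
\mu(\ell)=\max_{u\in\mathcal{I}\cup\mathcal{J}}\ \sup_{|T|>0}\ \frac{1}{|T|}\sum_{f\in\F_u}c_f(T).
\]
Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\caption{Notation and Terminology}
\vspace{2mm}
\centering
\begin{tabular}{||c|p{4in}||}
\hline
$m$ & The number of cores available to the benchmark. \\ \hline
$\K,\ \F,\ \F_u$ & The coflows, the flows, and the flows at port $u$. \\ \hline
$r_f,\ d_f,\ \ell_f$ & The release time, size and slack of flow $f$. \\ \hline
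$W_f$ & The window $[r_f,r_f+d_f+\ell_f)$. \\ \hline
$c_f(T)$ & The amount of $f$ that must be sent during $T$. \\ \hline
$\mu(\ell)$ & The density of the slack vector $\ell$. \\ \hline
$R_\sigma(T),\ E_\sigma(T)$ & The one-sided and two-sided expansions of $T$. \\ \hline
$h(f),\ S_f$ & The core and the transmission times of $f$. \\ \hline
$\tilde{C}_k$ & The completion time of coflow $k$ in our schedule. \\ \hline
\end{tabular}
\label{tab:notation}
\end{table}

\begin{lem}\label{lem:necessary}
If a fluid schedule on $m$ cores meets $\ell$, then $\mu(\ell)\leq m$.
\end{lem}
\begin{proof}
Flow $f$ sends at most $|W_f\setminus T|$ outside $T$, so it sends at least $c_f(T)$ during $T$. A port carries at most $m|T|$ during $T$.
\end{proof}

The next lemma is the classical converse for one port~\cite{Horn74,McN59}.

\begin{lem}\label{lem:flow}
Let $G\subseteq\F$, let $M$ be a positive integer, and let $b_f\in[0,|W_f|]$ be rational for each $f\in G$. Suppose that
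\begin{equation}\label{eq:cut}
\sum_{f\in G}\left(|W_f\cap T|-b_f\right)^+\leq M|T|
\end{equation}
for every integral time set $T$. Then one can find in polynomial time a time set $Z_f\subseteq W_f$ with $|Z_f|=b_f$ for each $f\in G$, such that every point lies in at most $M$ of the sets $W_f\setminus Z_f$. In particular, (\ref{eq:cut}) holds for every time set $T$.
\end{lem}
\begin{proof}
The endpoints of the windows cut time into elementary intervals $Q$. Build a network with an arc of capacity $|W_f|-b_f$ from the source to each $f$, an arc of capacity $|Q|$ from $f$ to each $Q\subseteq W_f$, and an arc of capacity $M|Q|$ from each $Q$ to the sink. Consider a cut, and let $T$ be the union of the intervals on its source side. Its capacity is at least
\[
M|T|+\sum_{f}\min\{|W_f|-b_f,\,|W_f\setminus T|\}
=M|T|+\sum_f(|W_f|-b_f)-\sum_f(|W_f\cap T|-b_f)^+ .
\]
By (\ref{eq:cut}), a maximum flow saturates all arcs that leave the source.

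The amounts entering an interval $Q$ are each at most $|Q|$ and sum to at most $M|Q|$. Lay them end to end and wrap them around $Q$. No amount overlaps itself, and every point is covered at most $M$ times. Let $Z_f$ be the part of $W_f$ that is not given to $f$. The last claim follows because $(|W_f\cap T|-b_f)^+\leq|(W_f\setminus Z_f)\cap T|$.
\end{proof}

We also need a form of F.~Riesz's rising sun lemma.

\begin{lem}\label{lem:expand}
For every time set $T$ and every real $\sigma\geq1$, there are time sets $R_\sigma(T)\supseteq T$ and $E_\sigma(T)\supseteq T$ with the following properties.
\begin{enumerate}
\item[(a)] $|R_\sigma(T)|=\sigma|T|$. If $a\leq z$ and $z\notin R_\sigma(T)$, then $|[a,z)\cap R_\sigma(T)|\geq\sigma|[a,z)\cap T|$.
\item[(b)] $|E_\sigma(T)|\leq(2\sigma-1)|T|$. If an interval $J$ is not contained in $E_\sigma(T)$, then
\[
|J|>|J\cap E_\sigma(T)|\geq\sigma|J\cap T|.
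\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $[a_1,b_1),[a_2,b_2),\ldots$ be the components of $T$ from left to right. Put $\beta_0=-\infty$, $\alpha_i=\max\{a_i,\beta_{i-1}\}$ and $\beta_i=\alpha_i+\sigma(b_i-a_i)$. Let $R_\sigma(T)$ be the union of the disjoint intervals $[\alpha_i,\beta_i)$. Its length is $\sigma|T|$. By induction it contains $[a_i,\beta_i)$, and $\beta_i\geq b_i$, so it contains $T$.

Let $z\notin R_\sigma(T)$, and suppose that $[a_i,b_i)$ meets $[a,z)$. Then $a_i<z$, so $\beta_i\leq z$. If $a\leq\alpha_i$, then all of $[\alpha_i,\beta_i)$ lies in $[a,z)$. Otherwise $a>a_i$, and the part of $[\alpha_i,\beta_i)$ in $[a,z)$ has length
\[
\beta_i-a\geq a_i+\sigma(b_i-a_i)-a\geq\sigma(b_i-a).
\]
In both cases $|[\alpha_i,\beta_i)\cap[a,z)|\geq\sigma|[a_i,b_i)\cap[a,z)|$. Summing over $i$ proves (a).

For (b), let $L_\sigma(T)$ be the result of the same construction with time reversed, and put $E_\sigma(T)=R_\sigma(T)\cup L_\sigma(T)$. Both sets contain $T$, which gives the length bound. If $J\not\subseteq E_\sigma(T)$, then $J\setminus E_\sigma(T)$ is a nonempty time set. It has positive length, and we choose a point $z$ in its interior. Apply (a) to the part of $J$ before $z$, apply its mirror image to the part after $z$, and add the two inequalities.
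\end{proof}

\section{Algorithm for Divisible Coflow Scheduling with Deadlines}\label{sec:deadline}
Fix a slack vector $\ell$ and an integer $m\geq\mu(\ell)$. This condition looks at one port at a time. We show that it nevertheless gives a schedule for the whole network on $76m$ cores.

Call a flow \emph{tight} if $|W_f|\geq12\ell_f$, and \emph{loose} otherwise. The two kinds use separate cores. We first show that, at one port with four times the capacity, the tight flows can be active during their whole windows except for a sixth of their slack.

\begin{lem}\label{lem:inflate}
For every port $u$ and every time set $T$,
\[
\sum_{f\in\F_u,\ f\ \mathrm{tight}}\left(|W_f\cap T|-\frac{\ell_f}{6}\right)^+\leq4m|T|.
\]
\end{lem}
\begin{proof}
Let $f$ be tight, and put $x=|W_f\cap T|$. If $x\geq2\ell_f$, then the term of $f$ is at most $x\leq2(x-\ell_f)=2c_f(T)$.

If $x<2\ell_f$, then $|W_f\cap E_6(T)|\geq6x$. When $W_f\subseteq E_6(T)$, this holds because $|W_f|\geq12\ell_f$. Otherwise it follows from Lemma~\ref{lem:expand}(b). The term of $f$ is then $\frac16(6x-\ell_f)^+\leq\frac16c_f(E_6(T))$.

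Since $\mu(\ell)\leq m$ and $|E_6(T)|\leq11|T|$, the sum is at most $2m|T|+\frac{11}{6}m|T|\leq 4m|T|$.
\end{proof}

Apply Lemma~\ref{lem:flow} to the tight flows of each port $u$, with $b_f=\ell_f/6$ and $M=4m$. This gives sets $Z_{fu}\subseteq W_f$ with $|Z_{fu}|=\ell_f/6$, such that
\begin{equation}\label{eq:overlap}
\text{for each port $u$, every point lies in at most $4m$ of the sets $W_f\setminus Z_{fu}$.}
\end{equation}
Define the \emph{reserved set} of a tight flow $f$ by
\[
P_f=W_f\setminus\left(E_2(Z_{f,i(f)})\cup E_2(Z_{f,j(f)})\right).
\]
Each of the two expansions has length at most $3\cdot\ell_f/6$, so
\begin{equation}\label{eq:reserved}
|P_f|\geq|W_f|-\ell_f=d_f.
\end{equation}

The algorithm deadline-driven-list-scheduling (Algorithm~\ref{alg:deadline}) treats the two kinds of flows in opposite ways. A loose flow yields to the flows placed before it (lines 1--4). A tight flow yields to the shorter flows placed after it, and it lets them onto its core only if their windows avoid its reserved set (lines 5--12).

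\begin{algorithm}[ht]
\caption{deadline-driven-list-scheduling}
\label{alg:deadline}
\begin{algorithmic}[1]
\REQUIRE a slack vector $\ell$ and an integer $m\geq\mu(\ell)$
\FOR{each loose flow $f$, in non-decreasing order of $\ell_f$}
  \STATE for $1\leq h\leq28m$, let $B_h$ be the union of $S_g\cap W_f$ over the neighbors $g$ already on core $h$
  \STATE choose $h(f)$ to minimize $|B_h|$, and let $S_f$ be the earliest $d_f$ units of $W_f\setminus B_{h(f)}$
\ENDFOR
\STATE compute the reserved set $P_f$ of each tight flow $f$
\FOR{each tight flow $g$, in non-increasing order of $|W_g|$}
  \STATE choose $h(g)\in\{28m+1,\ldots,76m\}$ different from $h(f)$ for every earlier tight neighbor $f$ with $P_f\cap W_g\neq\emptyset$
\ENDFOR
\FOR{each tight flow $f$}
  \STATE let $X_f$ be the union of $W_g$ over the neighbors $g$ placed on core $h(f)$ after $f$
  \STATE let $S_f$ be the earliest $d_f$ units of $W_f\setminus X_f$
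\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We show that lines 3, 7 and 11 can always be carried out.

\begin{lem}\label{lem:loose}
When a loose flow $f$ is placed, some core $h\leq 28m$ has $|B_h|<\ell_f$.
\end{lem}
\begin{proof}
Let $T$ be $W_f$ extended by $\ell_f$ on each side. Let $g$ be an earlier loose flow, so that $\ell_g\leq\ell_f$ and, by induction, $S_g\subseteq W_g$. We claim that $|S_g\cap W_f|\le c_g(T)$.

This is clear if $W_g$ does not meet $W_f$. If $W_g\subseteq T$, then $c_g(T)=d_g$ and the claim holds. In the remaining case $W_g$ contains one of the two added pieces of length $\ell_f$, and
\[
c_g(T)\geq|W_g\cap W_f|+\ell_f-\ell_g\geq|S_g\cap W_f|.
\]
Sum the claim over the earlier flows at the two ports of $f$. Since $f$ is loose,
\[
\sum_{h=1}^{28m}|B_h|\leq2m|T|=2m(|W_f|+2\ell_f)<28m\,\ell_f. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:block}
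Let $g$ be a tight flow and let $u$ be one of its ports. Fewer than $24m$ tight flows $f\in\F_u$ satisfy both $|W_f|\geq|W_g|$ and $P_f\cap W_g\neq\emptyset$.
\end{lem}
\begin{proof}
Let $L=|W_g|$, and let $V$ be $W_g$ extended by $L$ on each side. Take such a flow $f$ and a point $t\in P_f\cap W_g$. Because $|W_f|\geq L$, there is an interval $J\subseteq W_f$ of length $L$ that contains $t$. This interval lies in $V$.

The point $t$ is not in $E_2(Z_{fu})$, so Lemma~\ref{lem:expand}(b) gives $|J\cap Z_{fu}|<L/2$. Hence
\[
|(W_f\setminus Z_{fu})\cap V|>\frac{L}{2}.
\]
By (\ref{eq:overlap}), the left-hand sides sum to at most $4m|V|=12mL$. There are therefore fewer than $24m$ such flows.
\end{proof}

Lemmas~\ref{lem:loose} and~\ref{lem:block} give the main theorem.

\begin{thm}\label{thm:main}
Let $\ell$ be a slack vector and let $m\geq\mu(\ell)$ be an integer. Algorithm~\ref{alg:deadline} computes in polynomial time a schedule on $76m$ cores that meets $\ell$. In particular, this applies whenever a fluid schedule on $m$ cores meets $\ell$. Moreover, the least number of cores on which a schedule meets $\ell$ can be approximated within a factor of $76$ in polynomial time.
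\end{thm}
\begin{proof}
For a loose flow $f$, Lemma~\ref{lem:loose} gives $|W_f\setminus B_{h(f)}|\geq d_f$. So line 3 succeeds, and $S_f$ avoids the transmission times of all earlier neighbors on the same core. By induction, $S_f$ is integral.

For a tight flow $g$, Lemma~\ref{lem:block} at its two ports excludes fewer than $48m$ cores, so line 7 succeeds. Line 7 ensures that $P_f\cap X_f=\emptyset$ for every tight flow $f$. By (\ref{eq:reserved}), the integral time set $W_f\setminus X_f$ has length at least $d_f$, so line 11 succeeds. If $g$ is a later neighbor of $f$ on the same core, then $S_g\subseteq W_g\subseteq X_f$, and $S_f$ is disjoint from $S_g$. The output is thus a schedule that meets $\ell$.

For the running time, we may assume $m\leq n$, since otherwise each flow can have its own core. Each $S_f$ introduces at most one endpoint that is not an endpoint of a window or of a set built earlier. The sets $Z_{fu}$ and $P_f$ have $O(n)$ components. They come from one maximum flow computation per port and from the construction in Lemma~\ref{lem:expand}.

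The second statement follows from Lemma~\ref{lem:necessary}. The same lemma shows that every schedule meeting $\ell$ uses at least $\lceil\mu(\ell)\rceil$ cores. We compute $\lceil\mu(\ell)\rceil$ by testing the network of Lemma~\ref{lem:flow} at each port, with $b_f=\ell_f$ and $M=1,\ldots,n$. Running the algorithm with this value of $m$ proves the last statement.
\end{proof}

\section{Algorithm for Divisible Coflow Scheduling with Cost Objectives}\label{sec:cost}
Let $p_k=\max_{f\in k}d_f$ and $e_k=r_k+p_k$. No fluid schedule completes coflow $k$ before $e_k$. Each coflow now has a non-decreasing cost function $\phi_k:[e_k,\infty)\to\mathbb{R}_{\geq0}$, whose values at integers are rational and computable in polynomial time. Let $\mathrm{OPT}_m$ be the infimum of $\sum_k\phi_k(C_k)$ over all fluid schedules on $m$ cores. It is at most the optimum of the divisible model on $m$ cores.

Put $\lambda_a=2^a-1$, and let $A$ be the least integer with $\lambda_A\geq\max_ke_k+\sum_fd_f$. The times $r_k$ and $e_k+\lambda_{a+1}$, for $k\in\K$ and $0\leq a\leq A$, cut time into elementary intervals $Q$. We use a variable $y_{ka}\geq0$ for each $k$ and $a$. We also use a variable $x_{faQ}\geq0$ for each $f\in k$, each $a$ and each $Q\subseteq[r_k,e_k+\lambda_{a+1})$, and we set all other $x_{faQ}$ to zero. The following linear program has polynomial size:
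\begin{subequations}\label{lp}
\begin{align}
&\text{min}&&\sum_{k\in\K}\sum_{a=0}^{A}\phi_k(e_k+\lambda_a)\,y_{ka}&&\tag{\ref{lp}}\\
&\text{s.t.}&&\sum_{a}y_{ka}=1,&&\forall k\label{lp:a}\\
&&&\sum_{Q}x_{faQ}=d_f\,y_{ka},&&\forall k,\ \forall f\in k,\ \forall a\label{lp:b}\\
&&&x_{faQ}\leq|Q|\,y_{ka},&&\forall k,\ \forall f\in k,\ \forall a,\ \forall Q\label{lp:c}\\
&&&\sum_{f\in\F_u}\sum_ax_{faQ}\leq m|Q|,&&\forall u,\ \forall Q.\label{lp:d}
\end{align}
\end{subequations}
Here $y_{ka}=1$ means that coflow $k$ completes between $e_k+\lambda_a$ and $e_k+\lambda_{a+1}$. In that case $x_{faQ}$ is the amount of $f$ sent during $Q$. Constraint~(\ref{lp:c}) limits the rate of a flow, and constraint~(\ref{lp:d}) limits the rate of a port.

\begin{lem}\label{lem:lp}
The optimal value of (\ref{lp}) is at most $\mathrm{OPT}_m$.
\end{lem}
\begin{proof}
Take a fluid schedule on $m$ cores. For each $k$, let $a(k)\leq A$ be the largest index with $e_k+\lambda_{a(k)}\leq C_k$. A coflow with $a(k)<A$ completes before $e_k+\lambda_{a(k)+1}$, and hence before $t_0=\lambda_A+\max_{k'}e_{k'}$. Keep the rates of these coflows. Send the flows of all other coflows one at a time, starting at $t_0$. They end by $2\lambda_A<\lambda_{A+1}$.

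Set $y_{k,a(k)}=1$, and let $x_{f,a(k),Q}$ be the amount of $f\in k$ now sent during $Q$. This solution is feasible. Its value is at most $\sum_k\phi_k(C_k)$, because each $\phi_k$ is non-decreasing.
\end{proof}

Rounding this program will give deadlines that are too late by a constant factor in slack. The next lemma removes that factor at a proportional cost in density.

\begin{lem}\label{lem:scale}
Let $s$ and $M$ be positive integers. Let $\ell$ and $\ell'$ be slack vectors with $\ell_f+1\leq s(\ell'_f+1)$ for all $f$. If $\mu(\ell)\leq M$, then $\mu(\ell')\leq sM$.
\end{lem}
\begin{proof}
Write $W'_f$ and $c'_f$ for the quantities defined by $\ell'$. Let $T$ be an integral time set, and put $R=R_s(T)$. We show that $c'_f(T)\leq c_f(R)$ for every $f$.

If $W_f\setminus W'_f\subseteq R$, then $W_f\setminus R\subseteq W'_f\setminus T$, and the inequality follows from the definition of $c_f$. Otherwise, choose $z\in W_f\setminus W'_f$ with $z\notin R$. We may assume $c'_f(T)>0$. The number $x=|W'_f\cap T|$ is an integer, so $x\geq\ell'_f+1$. Since $W'_f\subseteq[r_f,z)\subseteq W_f$, Lemma~\ref{lem:expand}(a) gives $|W_f\cap R|\geq sx$. Therefore
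\[
c_f(R)\geq sx-\ell_f\geq s(x-\ell'_f-1)+1\geq x-\ell'_f=c'_f(T).
\]
Summing over a port gives $\sum_{f\in\F_u}c'_f(T)\leq M|R|=sM|T|$. By the last statement of Lemma~\ref{lem:flow}, this inequality extends to all time sets.
\end{proof}

The algorithm cost-driven-list-scheduling (Algorithm~\ref{alg:cost}) reads a deadline for each coflow from the linear program and then calls Algorithm~\ref{alg:deadline}.

\begin{algorithm}[ht]
\caption{cost-driven-list-scheduling}
\label{alg:cost}
\begin{algorithmic}[1]
\REQUIRE an integer $b\geq2$ and a mode, either \emph{convex} (with $b=2$) or \emph{general}
\STATE compute an optimal solution $(\bar{x},\bar{y})$ of the linear program (\ref{lp})
\FOR{each coflow $k$}
  \STATE let $a_k$ be the least index with $\sum_{a\leq a_k}\bar{y}_{ka}\geq1/b$
  \STATE set $D_k=e_k+\lfloor\lambda_{a_k}/2\rfloor$ in convex mode, and $D_k=e_k+\lambda_{a_k}$ in general mode
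  \STATE set $\ell'_f=D_k-r_k-d_f$ for all $f\in k$
\ENDFOR
\STATE run Algorithm~\ref{alg:deadline} on $\ell'$ with the parameter $\lceil\mu(\ell')\rceil$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Theorem~\ref{thm:main} gives $\tilde{C}_k\leq D_k$ for every $k$. It remains to bound the density of $\ell'$ and the cost of the deadlines $D_k$. The minimality of $a_k$ gives
\begin{equation}\label{eq:tail}
\sum_{a\geq a_k}\bar{y}_{ka}>1-\frac1b.
\end{equation}

\begin{lem}\label{lem:density}
In convex mode, $\mu(\ell')\leq8m$. In general mode, $\mu(\ell')\leq2bm$.
\end{lem}
\begin{proof}
Let $Y_k=\sum_{a\leq a_k}\bar{y}_{ka}\geq1/b$. During each elementary interval $Q$, send $f\in k$ at the rate
\[
\frac{1}{Y_k|Q|}\sum_{a\leq a_k}\bar{x}_{faQ}.
\]
By (\ref{lp:c}), this rate is at most $1$. By (\ref{lp:b}), the total amount sent is $d_f$, and it is sent inside $[r_k,e_k+\lambda_{a_k+1})$. By (\ref{lp:d}), each port carries rate at most $bm$. Lemma~\ref{lem:necessary} thus gives $\mu(\ell)\leq bm$ for the slack vector $\ell_f=p_k-d_f+\lambda_{a_k+1}$.

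For every $a\geq0$ we have $\lambda_{a+1}+1=2(\lambda_a+1)\leq4(\lfloor\lambda_a/2\rfloor+1)$. Also $p_k-d_f\geq0$. So Lemma~\ref{lem:scale} applies with $s=4$ in convex mode, where $b=2$, and with $s=2$ in general mode.
\end{proof}

Lemmas~\ref{lem:lp} and~\ref{lem:density} lead to the following two theorems.

\begin{thm}\label{thm:convex}
If every $\phi_k$ is non-decreasing and convex, then Algorithm~\ref{alg:cost} in convex mode computes in polynomial time a schedule on $608m$ cores with
\[
\sum_{k\in\K}\phi_k(\tilde{C}_k)\leq\mathrm{OPT}_m .
\]
\end{thm}
\begin{proof}
The schedule uses at most $76\cdot8m=608m$ cores. By (\ref{eq:tail}) with $b=2$,
\[
\tilde{C}_k\leq D_k\leq e_k+\frac{\lambda_{a_k}}{2}\leq\sum_a\bar{y}_{ka}(e_k+\lambda_a).
\]
Monotonicity and Jensen's inequality give $\phi_k(\tilde{C}_k)\leq\sum_a\bar{y}_{ka}\,\phi_k(e_k+\lambda_a)$. Sum over $k$ and apply Lemma~\ref{lem:lp}.
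\end{proof}

The choice $\phi_k(t)=w_kt$, for weights $w_k>0$, is the total weighted completion time studied in~\cite{Chen22}. The theorem also covers weighted flow time $w_k(t-r_k)$, its powers $w_k(t-r_k)^\gamma$ for a fixed integer $\gamma\geq 1$, weighted tardiness, and weighted waiting time $w_k(t-e_k)$.

\begin{thm}\label{thm:general}
Let every $\phi_k$ be non-negative and non-decreasing, and let $s\geq1$ be an integer. Algorithm~\ref{alg:cost} in general mode with $b=s+1$ computes in polynomial time a schedule on $152(s+1)m$ cores of cost at most $(1+\frac1s)\mathrm{OPT}_m$.
\end{thm}
\begin{proof}
The schedule uses at most $76\cdot2bm$ cores. By (\ref{eq:tail}),
\[
\frac{s}{s+1}\,\phi_k(D_k)\leq\sum_{a\geq a_k}\bar{y}_{ka}\,\phi_k(e_k+\lambda_a).
\]
Sum over $k$ and apply Lemma~\ref{lem:lp}.
\end{proof}

\section{Results and Discussion}\label{sec:results}
Table~\ref{tab:compare} sets these results beside the closest earlier ones. The rest of this section examines how far they can be improved or extended.

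\begin{table}[ht]
\caption{Guarantees relative to a benchmark on $m$ cores}
\vspace{2mm}
\centering
\begin{tabular}{||l|l|c|l||}
\hline
Result & Instances & Cores & Guarantee\\ \hline
\cite{KP01} & one shared port & $6m-5$ & all deadlines met\\ \hline
\cite{FS08} & one common window & $\lceil2.25m\rceil$ & all deadlines met\\ \hline
Theorem~\ref{thm:main} & any ports and windows & $76m$ & all deadlines met\\ \hline
\cite{Chen22} & weighted completion time & $m$ & ratio $6-\frac2m$\\ \hline
Theorem~\ref{thm:convex} & non-decreasing convex costs & $608m$ & ratio $1$\\ \hline
\end{tabular}
\label{tab:compare}
\end{table}

We first show that more cores reduce all waiting times at once, in proportion to their number. The bound $3m-2$ below also shows that, for large $m$, arbitrary windows require more cores than one common window does. Its pigeonhole argument is adapted from the online lower bounds in~\cite{BMN92,TWH01}, with disjoint periods of time taking the place of an adaptive adversary.

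\begin{thm}\label{thm:wait}
Let $m\geq2$ and $s\geq1$ be integers. If a fluid schedule on $m$ cores meets $\ell$, then a schedule on $76sm$ cores that meets the slacks $\lfloor\ell_f/s\rfloor$ can be computed in polynomial time. There are such instances for which every schedule meeting these slacks needs at least $\max\{sm,3m-2\}$ cores.
\end{thm}
\begin{proof}
We have $\ell_f+1\leq s(\lfloor\ell_f/s\rfloor+1)$. The upper bound therefore follows from Lemmas~\ref{lem:necessary} and~\ref{lem:scale} and Theorem~\ref{thm:main}.

For the bound $sm$, release $sm$ unit flows at time $0$ from one input to distinct outputs, each with slack $s-1$. Sending each at rate $1/s$ meets these slacks on $m$ cores. The reduced slacks are zero, so no two of the flows can share a core.

For the bound $3m-2$, it suffices to treat $s=1$. Take $(2m-2)\binom{3m-3}{m-1}+1$ outputs. Give each set of $2m-1$ outputs its own period of length $2m-1$, and place the periods one after another. Each output receives $m-1$ long flows from private inputs. These flows have zero slack and last through all the periods. In the period of a set, one further input sends a short flow of size $m$ to each output in the set, and the window of this flow is the period. Sending the long flows at rate $1$ and the short flows at rate $m/(2m-1)$ is a fluid schedule on $m$ cores.

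Suppose that a schedule on $3m-3$ cores meets these slacks. At each output, the long flows occupy $m-1$ cores at all times. Some $2m-1$ outputs have the same set of occupied cores. In their period, $2m-1$ short flows from one input must use the other $2m-2$ cores. Two of them share a core and need time $2m$, which is longer than the period.
\end{proof}

Next we let the benchmark stripe a flow across several cores at the same moment. A fluid schedule has \emph{width} $q$ if the bound $x_f(t)\leq1$ is replaced by $x_f(t)\leq q$. Width $m$ describes one switch that is $m$ times faster than a core. A flow on one core cannot always keep up with such a schedule, so we allow it to finish later by its own size.

\begin{thm}\label{thm:stripe}
Let $2\leq q\leq m$. Suppose that a fluid schedule of width $q$ on $m$ cores completes each flow $f$ by an integer time $C_f$. Then a schedule on $76\lceil2m(1+\ln(q+1))\rceil$ cores that completes each $f$ by $C_f+d_f$ can be computed in polynomial time. There are such instances for which at least $\frac m8\lfloor\log_2q\rfloor$ cores are needed.
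\end{thm}
\begin{proof}
Put $\ell_f=C_f-r_f$, so that $W_f=[r_f,C_f+d_f)$ and $d_f\leq q\ell_f$. Fix a port $u$ and a time set $T$. Let $G$ be the set of flows $f\in\F_u$ with $c_f(T)>0$, and put $\rho_f=|W_f\cap T|/|W_f|$. For $f\in G$,
\[
\rho_f>\frac{\ell_f}{d_f+\ell_f}\geq\rho_0:=\frac1{q+1}
\qquad\text{and}\qquad
c_f(T)=\rho_f(d_f+\ell_f)-\ell_f\leq\rho_fd_f.
\]
For $0<\rho\leq1$, let $V(\rho)$ be the total size of the flows $f\in G$ with $\rho_f\geq\rho$. By Lemma~\ref{lem:expand}(b), their windows lie in $E_{1/\rho}(T)$. The fluid schedule sends all their data through $u$ during this set, so $V(\rho)\leq2m|T|/\rho$. Also $V(\rho)=V(\rho_0)$ for $\rho\leq\rho_0$. Hence
\[
\sum_{f\in\F_u}c_f(T)\leq\int_0^1V(\rho)\,d\rho\leq2m|T|\left(1+\int_{\rho_0}^1\frac{d\rho}{\rho}\right)=2m|T|\,(1+\ln(q+1)).
\]
Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $H=\lfloor\log_2q\rfloor$ and $t_0=2^H$. All flows leave one input, and each has its own output. For every $a\in\{1,\ldots,H\}$ and every integer $t\in[2^{a-1},2^a)$, release $\lfloor m/2^a\rfloor$ flows of size $2^a$ at time $t_0-t$. Sending each flow at rate $2^a$ for one unit of time is a fluid schedule of width $q$ on $m$ cores, with $C_f=r_f+1$.

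With the deadlines $C_f+d_f$, every flow has slack $1$ and its window contains $T=[t_0,t_0+2)$. So $c_f(T)=1$ for every $f$. Each value of $a$ contributes at least $2^{a-1}\cdot m/2^{a+1}=m/4$ flows. The density is therefore at least $Hm/8$, and Lemma~\ref{lem:necessary} completes the proof.
\end{proof}

Finally, the restriction to divisible coflows in Theorem~\ref{thm:convex} cannot be dropped.

\begin{thm}\label{thm:indiv}
Let $c\geq1$ be a constant, and let $m$ be part of the input. Unless $P=NP$, no polynomial-time algorithm always finds an indivisible schedule on $cm$ cores whose total completion time is at most that of the best indivisible schedule on $m$ cores.
\end{thm}
\begin{proof}
Take a graph without isolated vertices. Give each edge a private input and a private output. Each vertex becomes a coflow that is released at time $0$ and has one unit flow between the two ports of each incident edge. An indivisible schedule has total completion time $|\K|$ exactly when every coflow completes at time $1$. This is possible on a given number of cores exactly when the graph has a proper coloring with that many colors. Such an algorithm, run for each $m\leq|\K|$, would therefore approximate the chromatic number within the factor $c$. This is $NP$-hard~\cite{LY94}.
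\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
For offline preemptive scheduling of divisible coflows, the number of identical cores needed to meet a set of deadlines is determined, up to a factor of $76$, by the densest single port. Keeping each flow on one core thus costs only a constant factor in cores. A further constant factor lets a polynomial-time algorithm match the optimal cost for all non-decreasing convex objectives of the sum form studied here.

Three questions remain open. For large $m$, the best constant in Theorem~\ref{thm:main} lies between $3$ and $76$, and we do not know its value. We also do not know the least factor that suffices to match the optimal total weighted completion time in polynomial time. Finally, the reduction in Theorem~\ref{thm:indiv} uses coflows with many ports, so Theorem~\ref{thm:convex} may still extend to indivisible coflows that each use a bounded number of ports.

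\end{document}
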